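# Solving sparse monotone equations at a cost nearly proportional to the ℓ₁-norm of a solution

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study equations $F(z)=0$ with a monotone Lipschitz operator, in which every component depends on at most $d$ variables and every variable enters at most $d$ components. Suppose that the components which are large at the origin are listed. We give a deterministic method which finds a point with $\|F(z)\|_\infty\le\epsilon$ in $O(d^7W\ln^5(3dW))$ real-number operations and evaluations of single components. Here $W=\max\{1,\|z^*\|_1/\epsilon\}$, the point $z^*$ is any solution, and the Lipschitz constants are normalized to one. The bound does not contain the dimension and needs no strong monotonicity or sign conditions. For fixed $d$, its dependence on $W$ is optimal up to logarithms.

For fixed $d$ and up to logarithms, the result implies the known bounds of the sparse subgradient, area-convexity and variance-reduced coordinate methods for linear inequalities, and extends them to nonlinear monotone equations. It also covers monotone inclusions with small blocks and computable resolvents. For sums of small monotone terms, a variable may enter any number of terms, provided that its residual and its cost are weighted by this number.

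**Keywords:** monotone operators, huge-scale problems, sparse updates, local algorithms, complexity bounds.

## 1 Introduction

**Motivation.** Nesterov [12] showed that a subgradient step for a uniformly sparse system of inequalities can be performed in logarithmic time. The number of steps, however, remains of order $\|x^*\|_2^2/\epsilon^2$. He also noted that few schemes are compatible with sparse updates, since most of them work with all coordinates at every iteration. This leaves a basic question. How much work does it take to satisfy every condition of a huge sparse system with accuracy $\epsilon$?

For one family of systems there is a satisfying answer. The push method for PageRank [1] spends a bounded amount of work, on a graph of bounded degree, for each portion $\epsilon$ added to a coordinate. Its cost is therefore $\|z^*\|_1/\epsilon$, whatever the size of the graph. The argument depends on a sign pattern, which ensures that the coordinates only increase. It fails for linear programs and saddle-point problems, whose natural dynamics oscillate.

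We prove that the same bound holds, up to logarithms, for **every sparse monotone Lipschitz operator**, linear or not (Theorem 2). The method is deterministic. It returns a single point at which all residuals are at most $\epsilon$, and it needs no estimate of $\|z^*\|_1$. It starts from the list of components with $|F_k(0)|>\epsilon/2$. If this list is not supplied, one pass over the data produces it.

| Method | Problem | Total cost |
|---|---|---|
| Sparse subgradient steps [12] | convex inequalities | $\Vert z^*\Vert_2^2/\epsilon^2$ |
| Area convexity [17] | linear inequalities | $n\Vert z^*\Vert_\infty/\epsilon$ |
| Randomized coordinate method [3] | linear inequalities | $\sqrt n\,\Vert z^*\Vert_2/\epsilon$ |
| Anchored methods [5, 20] | monotone equations | $n\Vert z^*\Vert_2/\epsilon$ |
| This paper | monotone equations | $\Vert z^*\Vert_1/\epsilon$ |

Table 1. Cost of making all residuals at most $\epsilon$ in a problem of size $n$ with fixed $d$. Logarithms and one pass over the data are omitted.

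Since $\|z\|_1\le\sqrt n\|z\|_2\le n\|z\|_\infty$, our bound implies the second and the third lines of Table 1. It implies the first one as well (Corollary 2 and Sections 5–6), although for nonlinear inequalities we use projections in place of subgradients.

For monotone equations, the gain over anchored methods is at least $\sqrt n$, up to logarithms. Those methods control the Euclidean norm of the residual, which is a stronger requirement. Running our method with accuracy $\epsilon/\sqrt n$ recovers their bound in that norm too. Our regime of interest is huge $n$ and moderate accuracy. When $\epsilon$ is a sufficiently small power of $1/n$, polynomial-time methods, or those of [7], have better bounds.

Other local methods use additional structure. The recent improvements of push [4, 10, 21] concern PageRank and related graph problems, and there they are stronger than a direct application of our theorem. Li and Saranurak [9] localize a multiplicative-weights method for flows, with $\epsilon^{-2}$ rounds. Weare and Webber [19] obtain dimension-independent estimates by randomly sparsifying a contractive linear iteration.

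Several ingredients of our construction are known.

- Multiplicative dynamics with a look-ahead term underlie the mirror-prox and optimistic methods [11, 14, 15].
- Updating a variable only when it crosses a threshold is the principle of quantized-state simulation [8] and event-triggered optimization [18]. Small weights are rounded to zero in [9].
- Regularization is a standard way to obtain small residuals [13], and an $\ell_1$-term is used for locality in [6].
- Splitting dense rows and columns by additional variables was proposed in [12, Section 8].

The main new element is a rule under which the energy dissipated by the look-ahead term pays for the threshold crossings. It gives the $O(1/N)$ rate of mirror-prox, up to logarithms, where $N$ counts changes of *single coordinates*. The second element is a restart argument in the $\ell_1$-norm, which turns this averaged estimate into a bound on every residual.

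**Contents.** Section 2 describes the basic method and the cost of one update. Section 3 bounds the number of updates and the averaged gap. The main theorem is proved in Section 4. Section 5 gives its consequences and a lower bound. Section 6 treats problems with nonuniform filling, and Section 7 discusses the limitations.

**Notation.** We write $t_+=\max\{t,0\}$, and $\|\cdot\|$ is the Euclidean norm. An operator $F$ is *monotone* if $\langle F(z)-F(z'),z-z'\rangle\ge0$ for all $z,z'$. We call it *$d$-sparse* if there are sets $S_k\subseteq\{1,\dots,n\}$ such that

$$|F_k(z)-F_k(z')|\le\sum_{j\in S_k}|z_j-z'_j|,\qquad k=1,\dots,n, \tag{1.1}$$

where $|S_k|\le d$ and every index belongs to at most $d$ of these sets. Then

$$\|F(z)-F(z')\|_1\le d\|z-z'\|_1,\qquad \|F(z)-F(z')\|_\infty\le\|z-z'\|_1. \tag{1.2}$$

We can read the sets $S_k$ and $\{k: j\in S_k\}$. An *evaluation* is the computation of one number $F_k(z)$. An *operation* is an exact arithmetic operation, a comparison, a square root, an exponential, a logarithm, or a memory access. Sparse vectors are stored by their nonzero entries.

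## 2 A method with lazily switched coordinates

In this section and the next one, $F$ is a $d$-sparse operator on $R^n_+$. We assume that there is a point $z^*\in R^n_+$ such that

$$\|z^*\|_1\le\rho,\qquad \langle F(z),z-z^*\rangle\ge0\quad\text{for all } z\in R^n_+. \tag{2.1}$$

Fix a parameter $M\ge2$ and put $h=\rho/M$. Coordinate $k$ has an integer *level* $\ell_k\ge0$ and a real *state* $\xi_k\ge1$. The test point depends only on the levels:

$$z_k=h\ell_k^2. \tag{2.2}$$

Define the constants $\beta_k=(-F_k(0)/h)_+$ and the following functions of the levels:

$$g_k=-\frac{F_k(z)}{h},\qquad q_k=\sqrt{\beta_k}+\sum_{j\in S_k}\ell_j,\qquad \lambda_k=\frac{(g_k)_+}{6d\,q_k}. \tag{2.3}$$

If $q_k=0$, we put $\lambda_k=0$. We call $\lambda_k$ the *lead*. Each level follows its *target*

$$\tau_k=(\xi_k+\lambda_k-2)_+. \tag{2.4}$$

> **Method $LS(\rho,M)$.** Set $t=0$, $\ell=0$, $\xi=(1,\dots,1)$, and $T=1/(336d^2)$. While $t<T$, repeat:
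>
> **(A)** If $|\tau_k-\ell_k|\ge1$ for some $k$, move $\ell_k$ by one unit towards $\tau_k$ and update (2.2)–(2.4). This is a *switch*. It does not advance the clock $t$.
>
> **(B)** Otherwise, keep the levels fixed and run the clock from its current value $t_0$, with
> $$\xi_k(t)=\max\{1,\ \xi_k(t_0)e^{g_k(t-t_0)}\},\qquad k=1,\dots,n,$$
> until the condition in (A) holds or $t=T$.

The levels remain nonnegative because $\tau_k\ge0$. The method produces a piecewise constant trajectory $z(t)$.

**Lemma 1.**

1. We have $\sum_k\beta_k\le dM$, $\ (g_k)_+\le q_k^2$, and $\lambda_k\le q_k/(6d)$.
2. One switch changes the vector $\lambda$ by at most $\frac12$ in the $\ell_1$-norm.
3. While the clock is running,
$$\xi_k+\lambda_k-3\ \le\ \ell_k\ \le\ \xi_k+\lambda_k-1. \tag{2.5}$$

**Proof:**

1. Take $z=z^*+se_k$ in (2.1), where $e_k$ is the coordinate vector, and let $s\downarrow0$. We get $F_k(z^*)\ge0$. Hence $h\beta_k\le\sum_{j\in S_k}z_j^*$, and summation gives the first inequality. Further, (1.1) gives $(g_k)_+\le\beta_k+\sum_{j\in S_k}\ell_j^2\le q_k^2$. The bound on $\lambda_k$ follows.

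2. Let $\ell_j$ move between the values $m$ and $m+1$, and let $j\in S_k$. Denote by $(q,\gamma)$ and $(q+1,\gamma')$ the corresponding values of $(q_k,(g_k)_+)$. Then $\gamma\le q^2$ and $|\gamma'-\gamma|\le2m+1\le2q+1$. With the convention $0/0=0$,
$$\left|\frac{\gamma'}{q+1}-\frac\gamma q\right|\le\frac{2q+1}{q+1}+\frac{q}{q+1}\le3 .$$
Thus at most $d$ leads change, each by at most $1/(2d)$.

3. In phase (B) we have $|\tau_k-\ell_k|<1$, which gives the left inequality. The right one is trivial if $\ell_k=0$. If $\ell_k\ge1$, then $\tau_k>0$, and so $\ell_k<\tau_k+1=\xi_k+\lambda_k-1$. □

Although the clock is continuous, computation is needed only at the switches.

**Lemma 2.** Suppose we are given a list of $N_0$ indices which contains all $k$ with $F_k(0)<0$. Then the initialization and the first $N$ switches need $O(d(N_0+N))$ evaluations and $O\big(d^2(N_0+N)\ln(2+N_0+dN)\big)$ operations.

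**Proof:**

We store only the listed coordinates, the switched ones, and those $k$ for which $S_k$ contains a switched coordinate. Any other coordinate has $g_k\le0$, $\xi_k=1$ and $\ell_k=\tau_k=0$, so it does not move.

For a stored coordinate we keep $\ell_k$, $g_k$, $\lambda_k$, and the value of $\xi_k$ with its time stamp. From these we compute the time of its next switch, assuming that the other levels do not change.

- If $|\tau_k-\ell_k|\ge1$, it is the current time.
- Otherwise, if $g_k>0$, it is the time when $\xi_k$ reaches $\ell_k+3-\lambda_k$.
- Otherwise, if $g_k<0$ and $\ell_k\ge1$, it is the time when $\xi_k$ reaches $\ell_k+1$.
- In the remaining cases it is infinite.

The minimum of these times is maintained in a balanced binary tree, as in [12, Section 3]. A switch affects at most $d+1$ coordinates. Each of them needs $O(1)$ evaluations and $O(d)$ searches or updates in the tree. □

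## 3 Counting the switches

**Theorem 1.** Let $F$ be $d$-sparse and satisfy (2.1). Then method $LS(\rho,M)$ terminates after at most $10M\ln(2M)$ switches, and

$$\frac1T\int_0^T\langle F(z(t)),z(t)-z^*\rangle\,dt\ \le\ 800\,d^2\rho^2\,\frac{\ln(2M)}{M}. \tag{3.1}$$

**Proof:**

We consider an arbitrary initial part of the run with finitely many switches. The resulting bound on their number will prove termination.

Put $a=z^*/h$, so that $\|a\|_1\le M$, and $\eta_k=\xi_k-1\ge0$. Define

$$E=\sum_k\Big[\tfrac12(\xi_k^2-1)-a_k\ln\xi_k\Big],\qquad V=\int_0^t\sum_k\xi_k(g_k)_+\,ds,\qquad G=\int_0^t\sum_kg_k(a_k-\ell_k^2)\,ds .$$

These functions of $t$ are continuous and piecewise smooth, and they vanish at $t=0$. The integrand of $G$ equals $h^{-2}\langle F(z),z-z^*\rangle$, so $G\ge0$. The quantity $V$ is the total upward variation of the states.

**1. The number of switches is controlled by $V$.** Let $D=\sum_k|\tau_k-\ell_k|$. At the start $\lambda_k=\sqrt{\beta_k}/(6d)$, and therefore

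$$D=\sum_k(\lambda_k-1)_+\le\sum_k\lambda_k^2\le M/36 .$$

A switch first decreases $D$ by one. By Lemma 1, the update of the leads then increases it by at most $\frac12$.

During the phases (B), the increase of $D$ is at most the total variation of the states. Each state starts at its smallest possible value, so this variation is at most $2V$. Since $D\ge0$, the number $N$ of switches satisfies

$$N\le M/18+4V. \tag{3.2}$$

**2. The energy inequality.** While the clock runs, coordinate $k$ contributes to $\dot E+\dot G$ the amount

$$\frac{\dot\xi_k}{\xi_k}(\xi_k^2-a_k)+g_k(a_k-\ell_k^2).$$

We estimate it by (2.5), noting that $\lambda_k=0$ when $g_k\le0$.

- If $g_k\le0$ and $\xi_k=1$, then $\dot\xi_k=0$ and $\ell_k=0$. The contribution is $g_ka_k\le0$.
- If $g_k\le0$ and $\xi_k>1$, then $\ell_k\le\xi_k$. The contribution is $g_k(\xi_k^2-\ell_k^2)\le0$.
- If $g_k>0$, the contribution is $g_k(\xi_k^2-\ell_k^2)\le2\xi_kg_k(\xi_k-\ell_k)\le\xi_kg_k(6-2\lambda_k)$.

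Consequently,

$$\dot E+\dot G+\dot V\le\sum_k\xi_k(g_k)_+(7-2\lambda_k).$$

So a coordinate with a large lead dissipates enough energy to pay for its own movement. To bound the sum, write $\xi_k=1+\eta_k$. We have $(g_k)_+=6dq_k\lambda_k\le q_k^2$ and $\lambda(7-2\lambda)\le49/8$. Hence

$$\dot E+\dot G+\dot V\le7\|q\|^2+37d\,\langle\eta,q\rangle. \tag{3.3}$$

The incidence matrix of the sets $S_k$ has row and column sums at most $d$, so its spectral norm is at most $d$. By Lemma 1,

$$\|q\|\le\sqrt{dM}+d\|\ell\|,\qquad \|\ell\|\le\|\eta\|+\frac{\|q\|}{6d}.$$

Put $Q=M+\|\eta\|^2$. Then $\|q\|\le\frac65(\sqrt{dM}+d\|\eta\|)\le1.7d\sqrt Q$, and (3.3) gives

$$\dot E+\dot G+\dot V\le84d^2Q. \tag{3.4}$$

**3. Closing the estimate.** For $s\ge1$ and $0\le\alpha\le M$ we have

$$\tfrac\alpha2\ln s\le\tfrac14(s-1)+\tfrac\alpha2\ln(2M).$$

For $\alpha\le\frac12$ this follows from $\ln s\le s-1$. For $\alpha>\frac12$ it follows from $\ln s\le\ln(2\alpha)+\frac{s}{2\alpha}-1$.

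Apply it with $s=\xi_k^2$ and $\alpha=a_k$, and use $\xi_k^2-1\ge\eta_k^2$. We get $4E\ge\|\eta\|^2-2M\ln(2M)$. Since $\ln(2M)\ge1$, the function

$$Y=4(E+G+V)+3M\ln(2M)$$

satisfies $Y\ge Q+4G+4V$. By (3.4), $\dot Y\le336d^2Y=Y/T$. Therefore, for all $t\le T$,

$$4G+4V\le Y\le e\,Y(0)\le9M\ln(2M).$$

Together with (3.2), this bounds the number of switches. The left-hand side of (3.1) equals $h^2G(T)/T$, which is at most $756\,d^2\rho^2\ln(2M)/M$. □

**Corollary 1.** Let $F$ be monotone and $d$-sparse on $R^n$, with $F(z^*)=0$ and $\|z^*-z^0\|_1\le\rho$. Suppose we have a list containing all $k$ with $F_k(z^0)\ne0$. Then Theorem 1 and Lemma 2 hold, with $2d$ in place of $d$, for a trajectory in $R^n$ starting at $z^0$.

**Proof:**

Write $z=z^0+z'-z''$ with $z',z''\ge0$. The operator $(z',z'')\mapsto(F(z),-F(z))$ is $2d$-sparse. For the point $((z^*-z^0)_+,(z^0-z^*)_+)$, the scalar product in (2.1) equals $\langle F(z),z-z^*\rangle\ge0$. □

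## 4 Making every residual small

Estimate (3.1) is a sum over coordinates and an average over time. It does not give a point at which each residual is small. We obtain such a point by adding a weak regularizer and restarting the method.

**Theorem 2.** Let $F:R^n\to R^n$ be monotone and $d$-sparse, let $\epsilon>0$, and let the list
$$\mathcal N=\{k:\ |F_k(0)|>\epsilon/2\}$$
be given. Let $z^*$ be any point with $\|F(z^*)\|_\infty\le\epsilon/8$. Put $W=\max\{1,\|z^*\|_1/\epsilon\}$ and $L=\ln(3dW)$. There is a deterministic method, which knows neither $z^*$ nor $W$, and finds a point $z$ with $O(dW)$ nonzero entries and

$$\|F(z)\|_\infty\le\epsilon .$$

It uses $O(d^6WL^4)$ evaluations and $O(d^7WL^5)$ operations.

The proof needs two lemmas. The first one removes a set-valued term. It is the operator form of the augmented Lagrangian [16].

Let $B$ be a maximal monotone operator which acts separately on blocks of at most $d$ coordinates, and let $J=(I+B)^{-1}$ be its resolvent. Recall that $J$ is defined everywhere, and that $J$ and $I-J$ are nonexpansive on each block [2]. For $v,u\in R^n$ put

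$$\pi=J(v+u),\qquad \nu=v+u-\pi\in B(\pi),\qquad \hat F(v,u)=\big(F(v)+\nu,\ \pi-v\big). \tag{4.1}$$

**Lemma 3.** Let $F$ be monotone and $d$-sparse. Then $\frac12\hat F$ is $3d$-sparse. For any two points $\zeta=(v,u)$ and $\zeta'=(v',u')$,

$$\langle\hat F(\zeta)-\hat F(\zeta'),\zeta-\zeta'\rangle\ \ge\ \langle\nu-\nu',\pi-\pi'\rangle\ \ge\ 0. \tag{4.2}$$

Moreover, with $r(z)=z-J(z-F(z))$,

$$\hat F(z,-F(z))=(r(z),-r(z)). \tag{4.3}$$

In particular, this vector vanishes if $0\in F(z)+B(z)$.

**Proof:**

A component of $\hat F$ depends on the variables $v_j$, $j\in S_k$, and on the variables $v_j,u_j$ of one block. Its Lipschitz constant in each of them is at most two. Each variable enters at most $3d$ components.

Denote the differences by $\Delta$. Since $\Delta u=\Delta\nu+\Delta\pi-\Delta v$, the left-hand side of (4.2) equals

$$\langle\Delta F,\Delta v\rangle+\langle\Delta\nu,\Delta\pi\rangle+\|\Delta\pi-\Delta v\|^2,$$

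and all three terms are nonnegative. Formula (4.3) is checked by substitution. □

We now construct the regularizer. Assume for the moment that we know a number $\rho\ge\max\{\epsilon,\|z^*\|_1\}$, and let $W=\rho/\epsilon$. Put $\Gamma=\lceil\log_2(1+3W)\rceil$.

Let $\phi$ be the continuous piecewise linear function on $[0,\infty)$ with $\phi(0)=0$, slope $2^{-j}$ on $[2^j-1,2^{j+1}-1]$ for $0\le j<\Gamma$, and slope $2^{-\Gamma}$ afterwards. Then

$$\phi'(s)\ge\frac1{1+s}\ \text{ almost everywhere},\qquad \phi(3W)\le\Gamma. \tag{4.4}$$

Define

$$\Omega(z)=\sum_k\int_0^{|z_k|}\Big[\frac\epsilon2+\frac{\epsilon}{4\Gamma}\,\phi\Big(\frac s\epsilon\Big)\Big]ds .$$

This function is separable and strongly convex. So $F+\partial\Omega$ is maximal and strongly monotone, and it has a unique zero $z^\dagger$ [2]. Put $u^\dagger=-F(z^\dagger)\in\partial\Omega(z^\dagger)$.

**Lemma 4.** We have $\|z^\dagger\|_1\le3\rho$ and $\|F(z^\dagger)\|_\infty\le\frac34\epsilon$, and $z^\dagger$ has at most $32dW$ nonzero entries. Moreover, for all $\pi\in R^n$ and $\nu\in\partial\Omega(\pi)$,

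$$\langle\nu-u^\dagger,\pi-z^\dagger\rangle\ \ge\ \frac{\epsilon}{4\Gamma}\,\chi\big(\|\pi-z^\dagger\|_1\big),\qquad\text{where }\ \chi(s)=\frac{s^2}{35d\rho+s}. \tag{4.5}$$

**Proof:**

By convexity of $\Omega$ and monotonicity of $F$,

$$\Omega(z^\dagger)-\Omega(z^*)\le-\langle F(z^\dagger),z^\dagger-z^*\rangle\le-\langle F(z^*),z^\dagger-z^*\rangle\le\frac\epsilon8\big(\|z^\dagger\|_1+\rho\big).$$

We have $\Omega(z^\dagger)\ge\frac\epsilon2\|z^\dagger\|_1$, and $\Omega(z^*)\le\frac34\epsilon\rho$ by (4.4). Hence $\|z^\dagger\|_1\le\frac73\rho\le3\rho$. Using (4.4) again, we get $\|u^\dagger\|_\infty\le\frac34\epsilon$.

Let $U=\{k:\ |u_k^\dagger|>\epsilon/4\}$. By (1.2),

$$\frac\epsilon8|U|\le\|F(z^\dagger)-F(z^*)\|_1\le4d\rho,$$

so $|U|\le32dW$. If $z_k^\dagger\ne0$, then $|u_k^\dagger|\ge\epsilon/2$. Thus $U$ contains the support of $z^\dagger$.

Put $\Delta=\pi-z^\dagger$. Let $m_k=\epsilon+|z_k^\dagger|$ for $k\in U$, and $m_k=0$ otherwise. Then $\sum_km_k\le35d\rho$. We claim that, whenever $\Delta_k\ne0$,

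$$(\nu_k-u_k^\dagger)\Delta_k\ \ge\ \frac\epsilon{4\Gamma}\cdot\frac{\Delta_k^2}{m_k+|\Delta_k|}. \tag{4.6}$$

Let $k\notin U$. Then $\Delta_k=\pi_k$, the number $\nu_k$ has the sign of $\pi_k$, and $|\nu_k|\ge\epsilon/2$. So the left-hand side is at least $\frac\epsilon4|\Delta_k|$, which suffices.

Let $k\in U$. The term $\frac\epsilon2|\cdot|$ of $\Omega$ contributes a nonnegative amount. The function $s\mapsto\operatorname{sign}(s)\phi(|s|/\epsilon)$ has slope at least $1/(\epsilon+|s|)$. Between $z_k^\dagger$ and $\pi_k$, this is at least $1/(m_k+|\Delta_k|)$. So (4.6) holds in this case too.

Summing (4.6) and applying the Cauchy–Schwarz inequality, we obtain (4.5). □

Thus the regularized problem has quadratic growth in the $\ell_1$-norm near its solution, with a constant that does not depend on $n$.

**Proof of Theorem 2:**

For $k\in\mathcal N$ we have $|F_k(0)-F_k(z^*)|>\frac38\epsilon$. By (1.2), $|\mathcal N|\le3dW$.

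Suppose first that $\rho$ is known. We use (4.1) with $B=\partial\Omega$. Its resolvent is computed coordinatewise in $O(\Gamma)$ operations, and it maps $[-\frac\epsilon2,\frac\epsilon2]$ to zero.

Put $K=\lfloor32dW\rfloor$ and $\rho_i=3\rho\,2^{-i}$. We construct vectors $v^i$ with at most $K$ nonzero entries such that

$$\|v^i-z^\dagger\|_1\le\rho_i. \tag{4.7}$$

By Lemma 4, we can take $v^0=0$.

**1. One stage.** Given $v^i$, apply Corollary 1 to $\frac12\hat F$, starting from $(v^i,-F(v^i))$. The second part of this point is not stored. Its entries are evaluated when needed. By (1.2), the $\ell_1$-distance from the starting point to the zero $(z^\dagger,u^\dagger)$ is at most $2d\rho_i$.

Let $\pi(t)$ be the vector defined by (4.1) along the trajectory, and let $\bar\pi$ be its time average. The function $\chi$ is convex and increasing on $[0,\infty)$. So Jensen's inequality, (4.5), (4.2) and (3.1) give

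$$\frac\epsilon{4\Gamma}\,\chi\big(\|\bar\pi-z^\dagger\|_1\big)\ \le\ c_1d^4\rho_i^2\,\frac{\ln(2M)}M,$$

where $c_1$ is an absolute constant. On the other hand, $\chi(\rho_i/4)\ge\rho_i^2/(576\,d\rho)$. Hence $\|\bar\pi-z^\dagger\|_1\le\rho_i/4$ as soon as

$$\frac M{\ln(2M)}\ge2304\,c_1d^5\,\Gamma W .$$

This holds for some $M=O(d^5WL^2)$, the same for all stages.

Let $v^{i+1}$ keep the $K$ entries of $\bar\pi$ that are largest in absolute value. It is a best $\ell_1$-approximation of $\bar\pi$ among the vectors with at most $K$ nonzero entries, and $z^\dagger$ is such a vector. Therefore $\|v^{i+1}-\bar\pi\|_1\le\rho_i/4$, and (4.7) holds for $i+1$.

**2. The cost of a stage.** Form the list consisting of $\mathcal N$, the support of $v^i$, and all $k$ for which $S_k$ meets this support. It has $O(d^2W)$ elements.

For $k$ outside the list, $v_k^i=0$ and $|F_k(v^i)|=|F_k(0)|\le\epsilon/2$. So $\pi_k=0$ at the starting point, and by (4.3) both corresponding components of $\hat F$ vanish there. Thus we have the list required by Corollary 1.

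The value $\pi_k(t)$ changes only at a switch of $v_k$ or $u_k$. So $\bar\pi$ is supported on the listed and switched indices, and it can be accumulated at the switches.

A stage has $O(d^5WL^3)$ switches. By Lemma 2, it takes $O(d^6WL^3)$ evaluations and $O(d^7WL^4)$ operations. This includes the resolvents and the selection of the largest entries.

**3. The output.** After $i=\lceil\log_2(12W)\rceil$ stages we have $\rho_i\le\epsilon/4$. By (1.2) and Lemma 4,

$$\|F(v^i)\|_\infty\le\|F(z^\dagger)\|_\infty+\rho_i\le\epsilon .$$

The total cost is as stated.

**4. Unknown $\rho$.** Try $\rho=\epsilon,2\epsilon,4\epsilon,\dots$, and interrupt a run when it exceeds the bound proved for its value of $\rho$. Test the output of a completed run on the list of Step 2, formed for this output. Outside that list, the residuals are at most $\epsilon/2$.

The test succeeds at the latest for the first $\rho\ge\|z^*\|_1$. The budgets grow geometrically, and there are $O(L)$ tests. So the order of the total cost does not change. □

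## 5 Consequences and a lower bound

In this section, $\tilde O(W)$ stands for $W$ multiplied by a polynomial in $d$ and $\ln(3W)$. It counts both operations and evaluations.

**Other norms.** Theorem 2 allows an approximate solution $z^*$. Because of this, one method adapts to all $\ell_p$-norms at once.

**Corollary 2.** If $F(z^*)=0$, then the method of Theorem 2 has cost $\tilde O\big(1+(\|z^*\|_p/\epsilon)^p\big)$ for every fixed $p\ge1$.

**Proof:**

Replace by zero all entries of $z^*$ with $|z_k^*|\le\epsilon/(8d)$. The new point has residual at most $\epsilon/8$, and its $\ell_1$-norm is at most $(8d/\epsilon)^{p-1}\|z^*\|_p^p$. □

**Inclusions.** The usual error measure for $0\in F(z)+B(z)$ is the natural residual $r(z)$ of Lemma 3.

**Corollary 3.** Let $F$ be monotone and $d$-sparse, let $B$ be maximal monotone with blocks of size at most $d$, and let $0\in F(z^*)+B(z^*)$. Count the resolvent of one block as an evaluation. Given the indices with $|r_k(0)|>\epsilon/(6d)$, we can find $z$ with $\|r(z)\|_\infty\le\epsilon$ at the cost $\tilde O(1+\|z^*\|_1/\epsilon)$.

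**Proof:**

Put $\delta=\epsilon/(3d)$. Apply Theorem 2 to $\frac12\hat F$ with accuracy $\delta/2$, after moving the origin to $(0,-F(0))$. By (4.3), we have the required list, and there is a zero at distance at most $(1+d)\|z^*\|_1$.

We obtain $(v,u)$ with $\|F(v)+\nu\|_\infty\le\delta$ and $\|\pi-v\|_\infty\le\delta$. The sum of these two vectors is $F(v)+u$. Since $J$ is nonexpansive on each block,

$$\|r(v)\|_\infty\le\|v-\pi\|_\infty+\|J(v+u)-J(v-F(v))\|_\infty\le\delta+2\sqrt d\,\delta\le\epsilon.\qquad□$$

For example, if $B$ is the normal cone of $R^n_+$, then $r(z)=\min\{z,F(z)\}$. So Corollary 3 solves sparse monotone complementarity problems, including the optimality conditions of sparse linear and convex quadratic programs. Feasibility and complementarity hold with accuracy $\epsilon$ in every coordinate.

**Linear inequalities.** Minimizing a maximum of affine functions with known optimal value, as in [12], amounts to solving a system $Ax\le b$. Let $|A_{ij}|\le1$, and consider

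$$F(x,y,u)=\big(A^Ty,\ \ \min\{y+u,b\}-Ax,\ \ \max\{u-b,-y\}\big). \tag{5.1}$$

This operator is the sum of the two-variable terms

$$(x_j,y_i)\mapsto(A_{ij}y_i,\,-A_{ij}x_j),\qquad (y_i,u_i)\mapsto\big(\min\{y_i+u_i,b_i\},\ \max\{u_i-b_i,-y_i\}\big). \tag{5.2}$$

The first term is skew-symmetric. The second is continuous and consists of the monotone affine pieces $(y_i+u_i,-y_i)$ and $(b_i,u_i-b_i)$. So $F$ is monotone.

If $Ax^*\le b$, then $(x^*,0,Ax^*)$ is a zero of $F$. Conversely, $\|F(x,y,u)\|_\infty\le\epsilon$ implies $(Ax-b)_i\le\epsilon$ for all $i$.

If $A$ has at most $d$ nonzeros in each row and column, then $F$ is $(d+2)$-sparse and $\|Ax^*\|_p\le d\|x^*\|_p$. By Corollary 2, after one pass over $b$ the cost is

$$\tilde O\Big(1+\min\Big\{\frac{\|x^*\|_1}{\epsilon},\ \frac{\|x^*\|_2^2}{\epsilon^2}\Big\}\Big).$$

**Optimality.** The dependence on $W$ cannot be improved by more than logarithmic factors, even if only one equation is violated at the origin.

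**Lemma 5.** For arbitrarily large $W$, there is a $3$-sparse monotone equation with $|\mathcal N|=1$ and $\|z^*\|_1/\epsilon=W$, all of whose $\epsilon$-solutions have $\Omega(W/\ln W)$ nonzero entries.

**Proof:**

Index the variables by the nodes of a complete binary tree of depth $m$. Put $F_s(z)=z_s-1$ at the root, and $F_s(z)=z_s-\frac12z_{s'}$ at a node $s$ with parent $s'$. The linear part of $F$ differs from the identity by a matrix of norm $1/\sqrt2$, so $F$ is monotone. Its zero equals $2^{-j}$ at depth $j$, and $\|z^*\|_1=m+1$.

If $\|F(z)\|_\infty\le\epsilon$, then by induction $z_s\ge2^{-j}-2\epsilon$ at depth $j$. For $\epsilon=2^{-m-2}$, all $2^{m+1}-1$ entries are positive, while $W=(m+1)2^{m+2}$. □

## 6 Problems with nonuniform filling

We now allow variables which enter many components. Let

$$F(z)=\sum_eP_e^TF^e(P_ez), \tag{6.1}$$

where $P_e$ selects at most $d$ coordinates. Each term $F^e$ is monotone, and its components are $1$-Lipschitz in the $\ell_1$-norm. Denote by $c_k\ge1$ the number of terms containing $z_k$, and put $H=1+\lceil\log_2\max_kc_k\rceil$.

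In [12, Section 8], dense rows and columns are replaced by chains of new variables, and it is argued that the admissible error in a row may be proportional to its length. We adopt this measure of error. We use weighted trees in place of chains, so that the $\ell_1$-norm of the solution stays under control.

**Theorem 3.** Let the operator (6.1) have a zero $z^*$, and put $W=\max\{1,\frac1\epsilon\sum_kc_k|z_k^*|\}$. After one pass over the terms, a deterministic method finds a point $z$ with

$$|F_k(z)|\le\epsilon\,c_k,\qquad k=1,\dots,n,$$

using $d^{O(1)}H^2W\ln^5(3dHW)$ operations and evaluations of components of the terms.

**Proof:**

**1. The extended operator.** For each $k$, build a binary tree with at most $H$ levels and with $c_k$ leaves, one for each term containing $z_k$. Let $n_s$ be the number of leaves under node $s$. The sum of $n_s$ over this tree is at most $Hc_k$.

Introduce a variable $w_s$ for every node. For every node $s$ with a parent $s'$, introduce a multiplier $y_s$, and put

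$$(Dw)_s=w_s-\frac{n_s}{n_{s'}}\,w_{s'} .$$

Let $f(w)$ be obtained by applying each $F^e$ to the variables of its own leaves, with $f_s=0$ at all other nodes. The operator

$$\tilde F(w,y)=\big(f(w)+D^Ty,\ -Dw\big)$$

is monotone and $(d+2)$-sparse.

**2. Lifting a point.** Given $z$, put $w_s=n_sz_k$ in the tree of $z_k$. Let $-y_s$ be the average of $f(w)$ over the leaves under $s$. Denote this point by $\mathcal L(z)$. At $\mathcal L(z)$, the component of $\tilde F$ at the root of the $k$th tree equals $F_k(z)/c_k$, and all other components vanish. In particular, $\mathcal L(z^*)$ is a zero of $\tilde F$.

The $w$-part of $\mathcal L(z^*)-\mathcal L(0)$ has $\ell_1$-norm at most $H\sum_kc_k|z_k^*|$. The values of $f$ at these two points differ by at most $d\sum_kc_k|z_k^*|$ in the $\ell_1$-norm, and each leaf enters at most $H$ averages. Hence

$$\|\mathcal L(z^*)-\mathcal L(0)\|_1\le(d+1)H\sum_kc_k|z_k^*|.$$

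The initial pass builds the trees and computes $\mathcal L(0)$, together with the list of its large residuals. Apply Theorem 2 to $\tilde F$, with the origin at $\mathcal L(0)$ and accuracy $\delta=\epsilon/((d+1)H)$. The ratio of the distance to the accuracy is at most $(d+1)^2H^2W$, which gives the stated cost.

**3. Recovering the solution.** Let $(w,y)$ be the output, and let $z_k$ be the value of $w$ at the $k$th root divided by $c_k$. We have $|w_s/n_s-w_{s'}/n_{s'}|\le\delta$ along every edge. So the variable of each leaf of this tree differs from $z_k$ by at most $H\delta$.

The vector $(n_s)$, restricted to one tree, lies in the kernel of $D$. Therefore, summing over the $k$th tree,

$$\Big|\sum_{\text{leaves }s}f_s(w)\Big|=\Big|\sum_sn_s\big(f(w)+D^Ty\big)_s\Big|\le Hc_k\delta .$$

Replacing all leaf variables by the corresponding entries of $z$ changes each $f_s$ by at most $dH\delta$. Thus $|F_k(z)|\le(d+1)Hc_k\delta=\epsilon c_k$. □

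**Corollary 4.** Consider a feasible system of one of the two types below. Let $x^*$ be any solution, and let $c_j$ be the number of constraints containing $x_j$. Then the indicated point can be found within the bound of Theorem 3, with $W=O\big(1+\frac1\epsilon\sum_jc_j|x_j^*|\big)$.

1. For $Ax\le b$ with $|A_{ij}|\le1$ and an arbitrary sparsity pattern: a point with $(Ax-b)_i\le\epsilon(r_i+1)$ for all $i$, where $r_i$ is the number of nonzeros in row $i$. Here $d=2$, and $H$ is logarithmic in the largest length of a row or column.
2. For constraints $P_ex\in C_e$, where the $C_e$ are closed convex sets of dimension at most $d$ with computable Euclidean projections: a point for which every $P_ex$ is within $\ell_\infty$-distance $\epsilon$ of $C_e$.

**Proof:**

1. Use the terms (5.2). The variables $x_j$, $y_i$, $u_i$ enter $c_j$, $r_i+1$ and one term respectively, and $\|Ax^*\|_1\le\sum_jc_j|x_j^*|$. The bound on the residual of $y_i$ gives the claim.

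2. For each $e$, introduce a new vector $u_e$. Take as a term one half of the operator (4.1) in the variables $(P_ex,u_e)$, with $F=0$ and with $J$ the projection onto $C_e$. The sum of these terms vanishes at $(x^*,0)$. Each entry of $u_e$ enters one term only. So Theorem 3 with accuracy $\epsilon/2$ gives $\|\pi_e-P_ex\|_\infty\le\epsilon$, where $\pi_e\in C_e$. □

## 7 Discussion

Suppose that a matrix with entries in $[-1,1]$ has at most $r$ nonzeros in each row and $c$ in each column. For a common accuracy $\epsilon$ in all inequalities, Corollary 4 gives the cost $rc\,\|x^*\|_1/\epsilon$, up to logarithms and one pass over the data. The factor $rc$ is the price of one sparse subgradient step in [12]. So, in effect, the cheap iteration survives while the number of iterations drops from order $\epsilon^{-2}$ to order $\epsilon^{-1}$.

The results have the following limitations.

- They are stated for exact real arithmetic. We have not analyzed rounding errors or made numerical experiments.
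- The constants and the powers of $d$ and $L$ in Theorem 2 are large, and we have not tried to reduce them.
- Nonsmooth constraints are accessed through projections or resolvents of small blocks. A subgradient oracle alone is not covered.
- Lemma 5 shows optimality only among bounds expressed through $W$. It does not exclude faster methods when $n$ is much smaller than $W$.

Finally, we have used nothing about $F$ beyond monotonicity and sparsity. When $F$ is the gradient of a convex function, full-gradient methods improve from $\epsilon^{-1}$ to $\epsilon^{-1/2}$. We leave open what the corresponding bound for local methods should be.
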